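# Planar Tests for Radial Correlation Problems: a Lower Bound and a Local Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radial probability measure on $\mathbb R^n$ has the correlation property if any two symmetric convex sets are non-negatively correlated. Each splitting $\mathbb R^k\times\mathbb R^{n-k}$ gives a necessary condition on orthogonal round cylinders, and this condition is a problem in the plane. We show that none of these $\lfloor n/2\rfloor$ conditions follows from the others, even for smooth log-concave densities arbitrarily close to the Gaussian. Together they are sufficient in an explicit class of near-Gaussian densities that contains these examples. The class consists of small smooth perturbations of a mixture of two nearby Gaussians, with smallness depending on $n$. For $n\ge3$, Memarian's strip condition, in the form he verifies for the Gaussian measure, is equivalent to the first of the conditions. It is therefore necessary, as he conjectured. Contrary to his main theorem, it is not sufficient in any dimension $n\ge4$.

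## 1 Introduction

Let $n\ge2$ and let $\mu=g(|x|)\,dx$ be a probability measure on $\mathbb R^n$, with $g$ continuous on $[0,\infty)$. A *symmetric convex set* will be a closed convex set $K=-K$ with non-empty interior, possibly unbounded. The measure $\mu$ has the *correlation property* if
$$\mu(K\cap L)\ge\mu(K)\mu(L)\tag{1}$$
for all such $K,L$. Allowing only bounded sets defines the same property.

*Question:* Which two-dimensional inequalities, and how many of them, decide whether $\mu$ has the correlation property?

For the Gaussian measure, Khatri [5] and Šidák [14] proved (1) when one set is a slab. Pitt [11] proved it in the plane and Royen [13] in general. Eskenazis, Nayar and Tkocz [3] deduced it for Gaussian scale mixtures, including the Cauchy measure. Lewis and Pritchard [7, 8] constructed other examples and showed that, roughly speaking, the tails cannot be lighter than Gaussian. Figalli, Maggi and Pratelli [4] reduced the planar problem to strips.

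Memarian [9] proposed a planar criterion in higher dimensions. Put $\mu_2=|y|^{n-2}g(r)\,dx\,dy$ on $\mathbb R^2$, where $r=\sqrt{x^2+y^2}$. His condition is:

**(S)** $\mu_2(\mathbb R^2)\mu_2(S_1\cap S_2)\ge\mu_2(S_1)\mu_2(S_2)$ for every strip $S_1=\{|y|<b\}$ and every symmetric strip $S_2$.

Theorem 1 of [9] asserts that (S) implies the correlation property for $n\ge4$, and Conjecture 8.1 there is the converse. Latała and Matlak [6] reported an error in a lemma of the first version of [9]. Here we examine the statements themselves.

*Remark:* The word "axis" has two meanings in [9]. Condition (S) follows the one used for the Gaussian measure in Lemma 7.1 of [9]. If the axis is instead the normal of the strip, the hypothesis covers the pair $\{|x|<\varepsilon\}$, $\{|x-y|<\varepsilon\}$. Each has measure at least $c\varepsilon$, and their intersection has measure $O(\varepsilon^n)$. For $n\ge3$, no $\mu$ satisfies that version.

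For $1\le k\le n-1$, write points of $\mathbb R^n$ as $(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$ and consider the test:

**($T_k$)** Inequality (1) holds for $K=\{|x'|\le a\}$ and $L=\{|x''|\le b\}$, for all $a,b>0$.

This is an inequality for two orthogonal strips under the planar weight $|x|^{k-1}|y|^{n-k-1}g(r)$. The tests $(T_k)$ and $(T_{n-k})$ coincide, so there are $\lfloor n/2\rfloor$ of them.

Put $u=|x|^2/2$. Let $\mathcal G(M,\tau)$ be the class of probability measures whose density is proportional to
$$e^{-u}\big(1+e^{-\tau u}+\tau^2h(u)\big),\qquad h\in C^{4n}[0,\infty),\quad |h^{(j)}|\le M\ \ (0\le j\le4n).\tag{2}$$
The first two terms form a Gaussian mixture whose log-density has second derivative at most $\tau^2/4$ in $u$. Since $M$ is arbitrary, the perturbation may exceed this by any fixed factor. The *rank* of $K$ is the codimension of the largest subspace it contains.

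**Theorem 1.** *For $n\ge2$ and $M\ge1$ there is $\tau_0(n,M)>0$ with the following property. If $0<\tau\le\tau_0$ and $\mu\in\mathcal G(M,\tau)$, then $\mu$ has the correlation property if and only if it satisfies $(T_1),\dots,(T_{\lfloor n/2\rfloor})$. Moreover, for $1\le d\le n/2$, it satisfies $(T_1),\dots,(T_d)$ if and only if (1) holds whenever $K$ has rank at most $d$.*

No test can be omitted, even within this class.

**Theorem 2.** *Let $n\ge2$ and $1\le k\le n/2$. There is $h\in C_c^\infty(0,\infty)$ such that, for all small $\tau>0$, the measure (2) fails $(T_k)$ and satisfies $(T_j)$ for every other $j\le n/2$. Its density is $e^{-V}$ with $\nabla^2V=I+O(\tau)$ uniformly on $\mathbb R^n$.*

**Theorem 3.** *For $n\ge3$ and every radial $\mu$, conditions (S) and $(T_1)$ are equivalent.*

**Corollary 1.1.**

1. *For $n\ge3$, the correlation property implies (S).*
2. *For every $n\ge4$, some smooth log-concave radial measure satisfies (S) but not the correlation property. It can be chosen so that (1) holds whenever one of the sets has rank less than $\lfloor n/2\rfloor$.*

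The first assertion follows from Theorem 3. For the second, take $k=\lfloor n/2\rfloor$ in Theorem 2 and apply Theorems 1 and 3.

Section 3 outlines the proof of Theorem 1. Sections 4 and 5 supply its two main tools, and Section 6 completes it. Section 7 proves Theorem 3, and Section 8 constructs the examples of Theorem 2. Section 9 records what remains open.

## 2 Acknowledgement

The determinant computation in Section 4 is Royen's [13], as presented in [6]. Interpolating inside an elliptical law goes back to Das Gupta et al. [1]. De, Nadimpalli and Servedio [2] bounded the Gaussian deficit in terms of degree-two Hermite coefficients. The comparison at a critical radius in Section 7 comes from [4].

## 3 Idea of the Proof of Theorem 1

For the Gaussian measure, equality in (1) holds exactly for cylinders over orthogonal subspaces [10]. One expects that only pairs close to these can violate (1) after a small perturbation. The difficulty is to reach exact cylinders with no uncompensated error, uniformly over very thin and very large sets.

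We realise $\mu$ as a marginal of a radial vector $(X,Y,Y')$ in $(\mathbb R^n)^3$. The deficit in (1) then splits as
$$\big[\mathbb P(X\in K\cap L)-\mathbb P(X\in K,\ Y\in L)\big]+\mathcal B(K,L),\tag{3}$$
where $\mathcal B(K,L)=\mathbb P(X\in K,\ Y\in L)-\mu(K)\mu(L)$. The bracket measures how far the sets are from being orthogonal cylinders. The term $\mathcal B$ has size $\tau^2$ and sees only the spherical averages of the sets.

Throughout, $u(x)=|x|^2/2$ in any dimension, and sets are identified with their indicators. We write $\Pi_E$ for the orthogonal projection onto $E$. The Gaussian probability measure with density proportional to $e^{-su}$ is $\gamma_s$, and $\gamma=\gamma_1$. Finally,
$$P_f=\int(I-2xx^T)f(x)\,d\gamma_2(x).$$
Constants $c,C>0$ depend only on $n$ unless stated otherwise.

### 3.1 Condensed Scheme of Proof

- Proposition 4.1 bounds the bracket in (3) below by $c\operatorname{tr}(P_KP_L)$.
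- Lemmas 5.2 and 6.1 replace a set by the cylinder over a central section. The cost in $\mathcal B$ is $\tau^2$ times a term linear in $P_K$ or $P_L$.
- If the two sets between them constrain every direction, the bracket pays this cost.
- If some direction is almost free for both, Lemma 6.2 gives a strict gain in $\mathcal B$, which pays instead.

## 4 Royen's Interpolation for Radial Densities

**Proposition 4.1.** *Let $N=3n$ and let $(X,Y,Y')\in(\mathbb R^n)^3$ have density $\psi(u)$, where $\psi\in C^N[0,\infty)$. Suppose that $\kappa e^{-u}\le(-1)^j\psi^{(j)}(u)\le\kappa' e^{-u}$ for $0\le j\le N$, with $\kappa,\kappa'>0$. Then, for symmetric convex $K,L\subset\mathbb R^n$,*
$$\mathbb P(X\in K\cap L)-\mathbb P(X\in K,\ Y\in L)\ge c\kappa\operatorname{tr}(P_KP_L).$$

*Proof of Proposition 4.1:*

Each set is a countable intersection of slabs. By dominated convergence we may replace $K$ and $L$ by finite products
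$$f_1(x)=\prod_{i\in I_1}\chi_i\big((v_i\cdot x)^2/2\big),\qquad f_2(x)=\prod_{i\in I_2}\chi_i\big((v_i\cdot x)^2/2\big).$$
Here the $\chi_i\ge0$ are smooth, non-increasing and compactly supported in $[0,\infty)$. For $0\le\rho\le1$ put
$$F_\psi(\rho)=\int_{\mathbb R^N}f_1(x)f_2\big(\rho x+\sqrt{1-\rho^2}\,y\big)\,\psi\big(u(x,y,y')\big)\,dx\,dy\,dy'.$$
We must bound $F_\psi(1)-F_\psi(0)$ from below.

Let $w_i=(v_i,0,0)$ for $i\in I_1$, and $w_i=(\rho v_i,\sqrt{1-\rho^2}\,v_i,0)$ for $i\in I_2$. For a set $J$ of indices, let $\Sigma_J(\rho)$ be the Gram matrix of $(w_i)_{i\in J}$. Put
$$a_J=-\partial_\rho\det\Sigma_J,\qquad \Theta_J(t)=\prod_{i\in J}\big(-\chi_i'(t_i)\big)\prod_{i\notin J}\chi_i(t_i)\ge0.$$
We claim that
$$F_\psi'(\rho)=\frac1{2(2\pi)^N}\sum_{|J|\le N}a_J(\rho)\int_{\mathbb R^{N\times3}}\Theta_J\Big(\big(\tfrac12|Z^Tw_i|^2\big)_i\Big)\,(-1)^{N-|J|}\psi^{(N-|J|)}\big(\tfrac12|Z|^2\big)\,dZ.\tag{4}$$

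Suppose first that $\chi_i(t)=e^{-\lambda_it}$ and $\psi(u)=e^{-su}$. Then $F_\psi=(2\pi)^{N/2}D^{-1/2}$, where, by Cauchy–Binet,
$$D=\det\Big(sI+\sum_i\lambda_iw_iw_i^T\Big)=\sum_{|J|\le N}s^{N-|J|}\det\Sigma_J\prod_{i\in J}\lambda_i.$$
The integral in (4) equals $(2\pi)^{3N/2}D^{-3/2}s^{N-|J|}\prod_{i\in J}\lambda_i$, so (4) holds in this case.

After integration in $\rho$, both sides of (4) are multilinear in the $\chi_i$ and $\psi$. They are continuous for the norms $\sup(|\chi_i|+|\chi_i'|)$ and $\max_{j\le N}\sup e^{u/2}|\psi^{(j)}|$. Our functions are limits of linear combinations of exponentials in these norms. Indeed, approximate $e^t\chi_i'(t)$ and $e^{u/2}\psi^{(N)}(u)$ uniformly by polynomials in $e^{-t}$ and $e^{-u}$, and integrate from infinity. This proves (4).

The diagonal blocks of $\Sigma_J$ are constant. Its off-diagonal block is linear in $\rho$ and has rank at most $n$. Taking a Schur complement gives
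$$\det\Sigma_J(\rho)=\det\Sigma_J(0)\prod_{i=1}^n(1-\rho^2\sigma_i),\qquad 0\le\sigma_i\le1.$$
If a diagonal block is singular, both sides vanish. Hence $a_J\ge0$ on $[0,1]$, and $a_J(\rho)\ge(3/4)^n\rho\,a_J'(0)$ for $\rho\le1/2$. In particular, $F_\psi$ is non-decreasing.

Let $A(x,y,y')=(x,\rho x+\sqrt{1-\rho^2}\,y,y')$, so that $w_i(\rho)=A^Tw_i(0)$. For $\rho\le1/2$ we have $|\det A|\le1$ and $|A^{-1}z|^2\le2|z|^2$. The substitution $Z\mapsto AZ$ therefore bounds the integral in (4) below by
$$\kappa\int\Theta_J\Big(\big(\tfrac12|Z^Tw_i(0)|^2\big)_i\Big)e^{-|Z|^2}\,dZ.$$
Now apply (4) to $\psi_0=e^{-2u}$, divide by $\rho$ and let $\rho\to0$. Comparing the two sums term by term yields
$$F_\psi'(\rho)\ge c\kappa\rho\,F_{\psi_0}''(0)\qquad(0\le\rho\le1/2).$$
The Hermite expansion for $\gamma_2$ gives $F_{\psi_0}''(0)=\pi^{N/2}\operatorname{tr}(P_{f_1}P_{f_2})$. Integrating in $\rho$ ends the proof. $\Box$

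## 5 Replacing a Convex Set by a Cylinder

We use Prékopa's theorem [12] that marginals of log-concave functions are log-concave. An even log-concave function is non-increasing along rays from the origin. Also $\gamma_s(K)=\gamma(\sqrt s\,K)$ is non-decreasing in $s$, and $\gamma_2(K)\le2^{n/2}\gamma(K)$.

For a subspace $E$, put $K_E=(K\cap E)+E^\perp$. We call $K$ a *cylinder over $E$* if $K=K_E$. Every $K$ is a cylinder over $\mathbb R^n$. The round cylinders are
$$\mathcal C_b^E=\{x:u(\Pi_Ex)\le b\},\qquad 0<b\le\infty.$$
For $l=\dim E$, write $F_l(b)=\gamma(\mathcal C^E_b)$. This is the distribution function of the Gamma law of shape $l/2$.

If $K$ is a cylinder over $E$, its average under the orthogonal group $O(E)$ is $\int\mathcal C_b^E\,dm(b)$. The probability measure $m$ is the law of half the squared radial function of $K\cap E$. For $0<\tau\le1$, put
$$p(K)=\frac{\gamma_{1+\tau}(K)-\gamma(K)}\tau.$$

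**Lemma 5.1.**

1. *$0\le P_K\le\gamma_2(K)I$, and the rank of $P_K$ is at most that of $K$.*
2. *If $K\subset\{|x\cdot v|\le a\}$ with $|v|=1$, then $v^TP_Kv\ge e^{-a^2}\gamma_2(K)$.*
3. *If $K$ is a cylinder over $E\ne0$, with $l$ and $m$ as above, then*
$$\operatorname{tr}P_K\le C\int F_l(1-F_l)\,dm,\qquad c\int F_l(1-F_l)\,dm\le p(K)\le C\gamma(K).$$

*Proof of Lemma 5.1:*

The Gaussian measure of the section $K\cap\{x\cdot v=t\}$ is even and log-concave in $t$. It is thus a positive mixture of indicators of intervals $[-r,r]$. Since
$$\int_{-r}^r(1-2t^2)e^{-t^2}dt=2re^{-r^2}\ge e^{-r^2}\int_{-r}^re^{-t^2}dt,$$
we obtain $P_K\ge0$ and assertion 2. The upper bound on $P_K$ is clear, and $v^TP_Kv=0$ if $K$ contains the line $\mathbb Rv$.

It suffices to prove assertion 3 for $K=\mathcal C_b^E$. Then $\operatorname{tr}P_K$ is a constant times $b^{l/2}e^{-2b}$, which gives the first bound.

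Comparing the behaviour at $0$ and $\infty$ shows that $bF_l'(b)\ge cF_l(b)(1-F_l(b))$. Write $F=F_l(b)$ and $F_+=F_l((1+\tau)b)$. Integrating gives $F_+(1-F)\ge e^{c\tau}F(1-F_+)$, with a new constant $c$. Therefore
$$\tau p(K)=F_+-F\ge(1-e^{-c\tau})F(1-F).$$
The last bound follows from $\gamma_{1+\tau}\le(1+\tau)^{n/2}\gamma$. $\Box$

The quantity
$$e(K,E)=\frac{\operatorname{tr}(P_K\Pi_{E^\perp})}{\gamma_2(K)}$$
measures how far $K$ is from being a cylinder over $E$.

**Lemma 5.2.** *Suppose $e(K,E)\le1/2$. Then $\gamma_2(K)\le\gamma_2(K_E)\le C\gamma_2(K)$.*

*Let $\Psi\in C^1[0,\infty)$ decay exponentially together with its derivative. If $\Psi'\ge0$ on $[R,\infty)$ and $|\Psi'|\le A$ on $[0,R]$, then*
$$\int_K\Psi(u)\,dx\ge\int_{K_E}\Psi(u)\,dx-C(n,R)\,A\,\gamma_2(K)\,e(K,E).$$

*Proof of Lemma 5.2:*

We may assume $l=\dim E^\perp\ge1$. Write $x=(\xi,y)\in E\times E^\perp$ and put
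$$V(r,y)=\operatorname{vol}\{\xi:u(\xi)\le r,\ (\xi,y)\in K\},\qquad W(y)=\int K(\xi,y)\,d\gamma_2(\xi).$$
Both are even and log-concave in $y$, and $W$ is a constant multiple of $\int_0^\infty V(r,\cdot)e^{-2r}dr$. Moreover,
$$W(0)=\gamma_2(K_E)\ge\int W\,d\gamma_2=\gamma_2(K).$$

We first show that $W$ is not concentrated near a hyperplane. Let $U=\{W\ge W(0)/e\}$, and suppose $U\subset\{|y\cdot v|\le a\}$ for a unit vector $v\in E^\perp$. Outside $jU$ we have $W\le e^{-j}W(0)$, and $\gamma_2(jU)\le j^n\gamma_2(U)$. Hence
$$\int(y\cdot v)^2W\,d\gamma_2\le a^2W(0)\gamma_2(U)\sum_{j\ge1}j^{n+2}e^{1-j}\le Ca^2\gamma_2(K).$$
The left side equals $\frac12(\gamma_2(K)-v^TP_Kv)\ge\frac14\gamma_2(K)$, so $a\ge c$. Thus $U$ contains a centred ball of radius $t_0=t_0(n)>0$. This gives $W(0)\le C\gamma_2(K)$.

For a unit vector $\theta\in E^\perp$, put $W_\theta(t)=W(t\theta)$. Log-concavity gives $W_\theta(2t_0)\le W_\theta(t_0)^2/W(0)$, and so
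$$W_\theta(t_0)-W_\theta(2t_0)\ge e^{-1}\big(W(0)-W_\theta(t_0)\big).$$
Let $T=\max(2t_0,\sqrt{2R})$. For $t\le T$ it follows that
$$W(0)-W_\theta(t)\le(e+1)\big(W_\theta(t_0)-W_\theta(T)\big)\le C(n,R)\int_0^\infty s^le^{-s^2}\,d(-W_\theta)(s).$$
Integrate by parts. The average over $\theta$ of the last integral is a constant times
$$\int(l-2|y|^2)W\,d\gamma_2=\operatorname{tr}(P_K\Pi_{E^\perp}).$$
Consequently,
$$\int_{u(y)\le R}\big(W(0)-W(y)\big)\,dy\le C(n,R)\operatorname{tr}(P_K\Pi_{E^\perp}).\tag{5}$$

Finally,
$$\int_K\Psi\,dx-\int_{K_E}\Psi\,dx=\int_{E^\perp}\int_0^\infty\big(V(r,0)-V(r,y)\big)\Psi'\big(r+u(y)\big)\,dr\,dy.$$
The first factor is non-negative, so the integrand can be negative only where $r+u(y)\le R$. Also
$$\int_0^R\big(V(r,0)-V(r,y)\big)\,dr\le Ce^{2R}\big(W(0)-W(y)\big).$$
Now (5) completes the proof. $\Box$

**Lemma 5.3.** *Suppose $K\subset\{|x\cdot v|\le a\}$ with $|v|=1$, and $e(K,E)\le\frac14e^{-a^2}$. Then $E\ne0$ and $\operatorname{tr}P_{K_E}\ge c(a)\gamma_2(K)$.*

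*Proof of Lemma 5.3:*

By Lemma 5.1,
$$e^{-a^2}\le\frac{v^TP_Kv}{\gamma_2(K)}\le2|\Pi_Ev|^2+2e(K,E).$$
So $|\Pi_Ev|^2\ge\frac14e^{-a^2}$. Since $K_E\subset\{|x\cdot\Pi_Ev|\le a\}$, it lies in a slab whose width is bounded in terms of $a$. Apply Lemma 5.1(2) to $K_E$ and use $\gamma_2(K_E)\ge\gamma_2(K)$. $\Box$

## 6 Proof of Theorem 1

Let $\mu\in\mathcal G(M,\tau)$, with $\tau$ small and in particular $\tau M\le1$. Then
$$\mu=w\gamma+w'\gamma_{1+\tau}+\tau^2wh\gamma,\qquad w'=w(1+\tau)^{-n/2},\qquad w,w'=\tfrac12+O(\tau).$$
Here and below, the constants in $O(\cdot)$ depend only on $n$.

Write the density of $\mu$ as $\phi(u)$, and put $\psi=(-2\pi)^{-n}\phi^{(n)}$. Integrating out two coordinates replaces a radial density $\psi(u)$ by $2\pi\int_u^\infty\psi$. Hence $\psi(u)$ is a density on $\mathbb R^{3n}$ whose $n$-dimensional orthogonal marginals all equal $\mu$. The corresponding measure is
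$$w\gamma^{\otimes3}+w'\gamma_{1+\tau}^{\otimes3}+\tau^2w\tilde h\,\gamma^{\otimes3},\qquad\tilde h=\Big(1-\frac d{du}\Big)^nh.$$
If $2^{4n}M\tau^2\le1/2$, Proposition 4.1 applies with $\kappa$ depending only on $n$. By (3),
$$\mu(K\cap L)-\mu(K)\mu(L)\ge c\operatorname{tr}(P_KP_L)+\mathcal B(K,L).\tag{6}$$
The form $\mathcal B$ is symmetric and bilinear. It is unchanged when either argument is rotated.

**Lemma 6.1.** *For small $\tau$ we have $\mathcal B(K,L)=\int_K\Psi_L(u)\,dx$, where $\Psi_L$ depends only on $L$ and $\mu$, and $\int_{\mathbb R^n}\Psi_L\,dx=0$. There are $R,c,C>0$, depending only on $n$ and $M$, such that*
$$|\Psi_L|+|\Psi_L'|\le C\tau^2p(L)(1+u)e^{-u}\quad\text{on }[0,\infty),$$
$$\Psi_L\le-c\tau^2p(L)e^{-u}\quad\text{and}\quad\Psi_L'\ge0\quad\text{on }[R,\infty).$$

*Proof of Lemma 6.1:*

Let $\bar L$ be the $O(n)$-average of $L$, and write $p=p(L)$. By Lemma 5.1(3),
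$$\int|\bar L-\gamma(L)|\,d\gamma\le2\int F_n(1-F_n)\,dm=O(p).$$
Integrating $\bar L-\gamma(L)$ against $\mu$ therefore gives
$$\mu(L)-\gamma(L)=\tfrac12\tau p+O(\tau^2Mp).\tag{7}$$

Integrate out $Y$ and $Y'$. This shows that $\Psi_L(u)$ is $w(2\pi)^{-n/2}e^{-u}$ times
$$\gamma(L)-\mu(L)+e^{-\tau u}\big(\gamma_{1+\tau}(L)-\mu(L)\big)+\tau^2\iint\tilde h\big(u+u(y)+u(y')\big)\big(\bar L(y)-\mu(L)\big)\,d\gamma(y)\,d\gamma(y').$$
Its integral over $\mathbb R^n$ is $\mathcal B(\mathbb R^n,L)=0$. By (7),
$$\Psi_L(u)=-\tfrac w2(2\pi)^{-n/2}\,\tau^2p\,e^{-u}\Big[\frac{1-e^{-\tau u}}\tau+\mathcal E(u)\Big],\qquad|\mathcal E|+|\mathcal E'|\le C_0(n)M.$$
This gives the upper bound.

Take $R=2C_0M+2$ and $\tau\le1/R$. For $u\ge R$ we have $(1-e^{-\tau u})/\tau\ge R/2$. The square bracket is then at least $1$, and at least its own derivative. This gives both sign conditions. $\Box$

For the rest of this section, $c$ and $C$ may depend on $n$ and $M$. Lemma 6.1 has two immediate consequences:
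$$\mathcal B(K,L)=-\int_{K^c}\Psi_L\,dx\ge c\tau^2p(L)\gamma(K^c)\quad\text{if }K\supset\{u\le R\},\tag{8}$$
$$|\mathcal B(K,L)|\le C\tau^2p(L)\gamma_{1/2}(K)\le C\tau^2\gamma_2(K)\gamma_2(L).\tag{9}$$

**Lemma 6.2.** *Assume $(T_k)$, and let $\dim E=k$. Let $K$ be a cylinder over $E$, and $L$ a cylinder over a subspace $E'\subset E^\perp$. Then $\mathcal B(K,L)\ge0$. If moreover $\dim E'=n-k-1\ge1$, then*
$$\mathcal B(K,L)\ge c\tau^2\operatorname{tr}P_K\,\operatorname{tr}P_L.$$

*Proof of Lemma 6.2:*

Average $K$ over $O(E)$ and $L$ over $O(E^\perp)$. This writes $\mathcal B(K,L)$ as a mixture of the numbers $\mathcal B(\mathcal C_a^E,\mathcal C_b^{E^\perp})$. Since $\Pi_EX+\Pi_{E^\perp}Y$ has law $\mu$, these are the deficits in $(T_k)$. They are non-negative.

Now let $l=\dim E'=n-k-1\ge1$. By Lemma 5.1(3), it suffices to show that
$$\mathcal B(K,\mathcal C_b^{E'})\ge c\tau^2p(K)F_l(b)\big(1-F_l(b)\big).$$
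For $b\ge R$ this is (8), with the arguments exchanged.

For $b<R$, the $O(E^\perp)$-average of $\mathcal C_b^{E'}$ is a mixture of the cylinders $\mathcal C_{b'}^{E^\perp}$. Here $b'=b/\beta$, where $\beta$ has the $\mathrm{Beta}(l/2,1/2)$ law. We have
$$\mathbb P(2R\le b'\le4R)\ge cb^{l/2}\ge cF_l(b).$$
By (8), each $b'$ in this range contributes at least $c\tau^2p(K)$. All other values contribute non-negative amounts. $\Box$

*End of the proof of Theorem 1:*

The "only if" part of the first assertion and the "if" part of the second are immediate. It remains to prove (1), assuming $(T_k)$ for all $1\le k\le\min(\operatorname{rank}K,n-1)$.

If either set contains $\{u\le R\}$, then (6) and (8) give the result. Otherwise each set lies in a slab of half-width $\sqrt{2R}$. Put
$$\alpha=\gamma_2(K),\quad\beta=\gamma_2(L),\quad P=P_K/\alpha,\quad Q=P_L/\beta,\quad\Delta=\operatorname{tr}(PQ).$$
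Let $\delta=\delta(n,M)>0$ be a small number with $n\delta\le\frac14e^{-2R}$, to be fixed below. We shall prove that
$$\mathcal B(K,L)\ge-C\delta^{-2}\tau^2\alpha\beta\Delta.\tag{10}$$
For small $\tau$, inequalities (6) and (10) imply (1).

If $\Delta>\delta^2$, then (10) follows from (9). So assume $\Delta\le\delta^2$. Let $E$ be spanned by the eigenvectors of $P$ with eigenvalue greater than $\delta$, and put $k=\dim E$. Then $k\le\operatorname{rank}K$, and
$$e(K,E)\le n\delta,\qquad e(L,E^\perp)=\operatorname{tr}(Q\Pi_E)\le\Delta/\delta\le\delta.$$
By Lemma 5.3, neither $E$ nor $E^\perp$ is zero. Thus $(T_k)$ is available.

Let $E'\subset E^\perp$ satisfy $e(L,E')\le2\delta$. Apply Lemma 5.2 first to $K$ with $\Psi=\Psi_L$, and then to $L$ with $\Psi=\Psi_{K_E}$. Since $p(L)\le C\beta$ and $p(K_E)\le C\gamma_2(K_E)\le C\alpha$, we obtain
$$\mathcal B(K,L)\ge\mathcal B(K_E,L_{E'})-C\tau^2\alpha\beta\big(e(K,E)+e(L,E')\big).\tag{11}$$
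The constant here does not depend on $\delta$. There are two cases.

- Suppose $v^TQv\ge\delta$ for every unit vector $v\in E^\perp$. Take $E'=E^\perp$. Computing $\Delta$ in an eigenbasis of $P$ gives $\Delta\ge\delta\big(e(K,E)+e(L,E')\big)$. By Lemma 6.2, $\mathcal B(K_E,L_{E'})\ge0$. So (11) implies (10).

- Suppose $v^TQv<\delta$ for some unit vector $v\in E^\perp$. Take $E'=E^\perp\cap v^\perp$, so that $e(L,E')\le2\delta$. Lemma 5.3 gives $E'\ne0$, $\operatorname{tr}P_{K_E}\ge c\alpha$ and $\operatorname{tr}P_{L_{E'}}\ge c\beta$. By Lemma 6.2 and (11),
$$\mathcal B(K,L)\ge\tau^2\alpha\beta\,(c-C\delta),$$
with $c$ and $C$ independent of $\delta$. Fix $\delta\le c/C$. Then (10) holds again.

This proves Theorem 1. $\Box$

## 7 The Weighted Planar Problem: Proof of Theorem 3

Put $q=n-2\ge1$ and $\omega(t)=|\sin t|^q$. Normalise $\mu_2$ to be a probability measure. In polar coordinates it is the product of a radial law $\nu$ and a multiple of $\omega(t)\,dt$. Condition $(T_1)$ is the case $S_2=\{|x|<a\}$ of (S), so only one implication needs proof.

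By reflection we may assume that $S_2=\{|x\cos\theta+y\sin\theta|<d\}$ with $0\le\theta\le\pi/2$. On the circle of radius $r>d$, the complement of $S_2$ consists of two antipodal arcs of half-length $\rho=\arccos(d/r)$. The weight of one arc, and its derivative with respect to $\log r$, are
$$G(\theta,\rho)=\int_{\theta-\rho}^{\theta+\rho}\omega(t)\,dt,\qquad H(\theta,\rho)=\cot\rho\,\big(\omega(\theta+\rho)+\omega(\theta-\rho)\big).$$

**Lemma 7.1.** *If $\rho,\rho'\in(0,\pi/2)$ and $G(\theta,\rho)=G(0,\rho')$, then $H(\theta,\rho)\ge H(0,\rho')$.*

*Proof of Lemma 7.1:*

The function $G(\theta,\cdot)$ increases strictly from $0$ to $\int_0^\pi\omega$. So the level curve of $G$ is a graph over $0\le\theta\le\pi/2$.

Write $t_1=\theta-\rho$, $t_2=\theta+\rho$ and $\omega_i=\omega(t_i)$. Move along the curve with velocity $(\dot t_1,\dot t_2)=(\omega_2,\omega_1)$. Both $\theta$ and $t_1$ increase strictly. Away from the at most one point where $t_1=0$,
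$$\dot H=\frac{\omega_2^2-\omega_1^2}{2\sin^2\rho}+q\cot\rho\;\omega_1\omega_2\,\frac{\sin2\theta}{\sin t_1\sin t_2}.$$
Put $A=|\sin t_2|$ and $B=|\sin t_1|$. Then $A^2-B^2=\sin2\theta\sin2\rho\ge0$, so $A/B=e^z$ with $z\ge0$. It follows that
$$2\sin^2\rho\;\dot H=A^{2q}-B^{2q}\pm q(A^2-B^2)(AB)^{q-1}=2(AB)^q(\sinh qz\pm q\sinh z).$$
This is non-negative because $q\ge1$. $\Box$

*Proof of Theorem 3:*

Assume $(T_1)$. Let $s_i(r)$ be the weighted proportion of the circle of radius $r$ that lies in $S_i$.

For $r>d$, let $a(r)$ be the half-width of the strip $\{|x|<a(r)\}$ whose proportion is also $s_2(r)$. Differentiate the identity
$$G\big(0,\arccos(a(r)/r)\big)=G\big(\theta,\arccos(d/r)\big).$$
With $\rho'=\arccos(a(r)/r)$, this gives $H(0,\rho')(1-ra'/a)=H(\theta,\rho)$. By Lemma 7.1, $a(r)$ is non-increasing.

Choose $r_0>\max(b,d)$ with $s_1(r_0)+s_2(r_0)=1$. Let $S=\{|x|<a(r_0)\}$, with proportions $s(r)$. Then $s\le s_2$ for $r\le r_0$, and $s\ge s_2$ for $r\ge r_0$.

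Moreover $a(r_0)^2+b^2=r_0^2$. Hence $S$ and $S_1$ cover the circles of radius less than $r_0$, and are disjoint on larger circles. Put $\varepsilon=\int_{r\le r_0}(s_2-s)\,d\nu\ge0$. Then
$$\mu_2(S_1\cap S_2)\ge\int_{r\le r_0}(s_1+s_2-1)\,d\nu=\mu_2(S_1\cap S)+\varepsilon,\qquad\mu_2(S_2)\le\mu_2(S)+\varepsilon.$$
Since $\mu_2(S_1)\le1$, the inequality for $(S_1,S)$ implies the inequality for $(S_1,S_2)$. $\Box$

## 8 The Examples: Proof of Theorem 2

Write $D^j_{a,b}=\{|x'|\le a,\ |x''|\le b\}\subset\mathbb R^j\times\mathbb R^{n-j}$. We first find a radial function that separates one of these bodies from all those with a different splitting.

**Lemma 8.1.** *Let $1\le k\le n/2$. There is a smooth radial function $\eta$, supported in $\{1/2\le|x|\le2\}$, such that*
$$\int_{D^k_{1,1}}\eta<0,\qquad\int_{D^j_{a,b}}\eta\ge0\quad\text{for all }a,b>0\text{ and all }j\le n/2,\ j\ne k.$$

*Proof of Lemma 8.1:*

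The proportion of the sphere of radius $r$ that lies in $D^j_{a,b}$ is
$$\vartheta^j_{a,b}(r)=\mathbb P\big(1-b^2/r^2\le\beta_j\le a^2/r^2\big),\qquad\beta_j\sim\mathrm{Beta}\big(\tfrac j2,\tfrac{n-j}2\big).$$
It equals $1$ up to $r=\min(a,b)$, and then decreases strictly until it vanishes at $r=\sqrt{a^2+b^2}$. We construct a smooth function $m(r)$ for which the integrals $\int\vartheta^j_{a,b}\,m\,dr$ have the required signs. Then we take $\eta(x)=|x|^{1-n}m(|x|)$.

For $j\le n/2$, the difference $1-\vartheta^j_{1,1}(r)$ has exact order $(r-1)^{j/2}$ as $r\downarrow1$. So the functions $\vartheta^j_{1,1}$ are linearly independent on $(1,\sqrt2)$. Choose $m_0\in C_c^\infty(1,\sqrt2)$ such that $\int\vartheta^j_{1,1}m_0$ equals $-1$ for $j=k$, and equals $1$ for the other $j\le n/2$.

Let $\zeta_1,\zeta_2\ge0$ be smooth functions, positive exactly on $(1/2,1)$ and $(\sqrt2,2)$ respectively. Put $m=m_0+\Lambda(\zeta_1'+\zeta_2)$. For each profile $\vartheta$,
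$$\int\vartheta m=\int\vartheta m_0+\Lambda\Big(\int\zeta_1\,d(-\vartheta)+\int\zeta_2\vartheta\Big).\tag{12}$$
The last two integrals are non-negative, and both vanish for $\vartheta^k_{1,1}$. This gives the first inequality for every $\Lambda$.

Suppose the second inequality fails along a sequence $\Lambda_i\to\infty$, for a fixed $j\ne k$ and profiles $\vartheta_i=\vartheta^j_{a_i,b_i}$. Then $-C\vartheta_i(1)\le\int\vartheta_im_0<0$. Hence $\vartheta_i(1)>0$, and the last two integrals in (12) are $o(\vartheta_i(1))$. Pass to a subsequence with $(a_i,b_i)\to(a,b)\in[0,\infty]^2$. Necessarily $a^2+b^2\ge1$.

If $a=0$, then $b\ge1$, and $\vartheta_i(r)\sim c(a_i/r)^j$ for $r=0.6$ and $r=0.9$. Thus $\vartheta_i(0.6)-\vartheta_i(0.9)\ge c\vartheta_i(1)$, which is a contradiction. The case $b=0$ is excluded in the same way.

So $a,b>0$, and $\vartheta_i\to\vartheta^j_{a,b}$ pointwise. The limit is constant on $(1/2,1)$, which forces $\min(a,b)\ge1$. It vanishes on $(\sqrt2,2)$, which forces $a^2+b^2\le2$. Hence $a=b=1$. But then $\int\vartheta_im_0\to1$, again a contradiction. $\Box$

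*Proof of Theorem 2:*

For $A>0$ and small $\varepsilon>0$, define $h\in C_c^\infty(0,\infty)$ by
$$h(u(x))\,d\gamma(x)=A\,\eta(x/\varepsilon)\,dx.$$
Let $M\ge1$ bound its derivatives up to order $4n$. In this proof, $c$, $C$ and $O(\cdot)$ depend only on $n$ and $\eta$.

Let $K=\{|x'|\le a\}$ and $L=\{|x''|\le b\}$ be a pair in the test $(T_j)$. Put
$$\alpha=\gamma(K),\quad\beta=\gamma(L),\quad v=\alpha(1-\alpha)\beta(1-\beta),\quad I=\int h\,(K-\alpha)(L-\beta)\,d\gamma.$$
The sets $K$ and $L$ are independent under every $\gamma_s$. Using (7), we find
$$\begin{aligned}\mu(K\cap L)-\mu(K)\mu(L)&=\int(K-\alpha)(L-\beta)\,d\mu-(\mu(K)-\alpha)(\mu(L)-\beta)\\&=\tau^2\Big[\big(\tfrac14+O(\tau M)\big)p(K)p(L)+wI\Big].\end{aligned}\tag{13}$$
By Lemma 5.1(3), $cv\le p(K)p(L)\le C\alpha\beta$.

We claim that, uniformly in $a$ and $b$,
$$I=A\Big[(1-\alpha)(1-\beta)\,\varepsilon^n\int_{D^j_{a/\varepsilon,\,b/\varepsilon}}\eta\;+\;O(\varepsilon)\,v\Big].\tag{14}$$
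To see this, expand $I$ using $K-\alpha=(1-\alpha)K-\alpha K^c$ and the same identity for $L$. The region $K\cap L$ gives the main term.

The region $K\setminus L$ contributes only if $b<2\varepsilon$, and then $1-\beta\ge1/2$. Its contribution has absolute value at most
$$CA(1-\alpha)\beta\,\min(a,2\varepsilon)^j\varepsilon^{n-j}\le CA\varepsilon v.$$
The region $L\setminus K$ is treated symmetrically. The remaining region contributes only if $a,b<2\varepsilon$, and then by at most $CA\alpha\beta\varepsilon^n\le CA\varepsilon v$. This proves (14).

For $j\ne k$ with $j\le n/2$, Lemma 8.1 and (14) give $I\ge-CA\varepsilon v$ for all $a,b$. For $j=k$ and $a=b=\varepsilon$, the product $\alpha\beta$ has order $\varepsilon^n$, so $I\le-A(c-C\varepsilon)\alpha\beta$.

Choose $A$ large, then $\varepsilon$ so that $A\varepsilon$ is small, and finally $\tau$ so that $\tau M$ is small. Then (13) is non-negative for every pair with $j\ne k$. It is negative for the exhibited pair with $j=k$.

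Finally, put $\ell=\log\phi$, where $\phi(u)$ is the density. Since $h$ is now fixed and compactly supported, $|\ell'+1|+u|\ell''|\le C(h)\tau$ on $[0,\infty)$. Thus $\nabla^2V=-\ell'I-\ell''xx^T$ is uniformly within $C(h)\tau$ of the identity. $\Box$

## 9 Epilogue

### 9.1 Measures That Pass Every Test

Repeat the last proof with $A=1$ and a smooth radial $\eta\ge0$, $\eta\not\equiv0$, supported in the same annulus. For small $\varepsilon$, and then small $\tau$, every test holds. Theorem 1 gives the correlation property.

On the support of $h$ we have $(\log\phi)''=\tau^2(\frac14+\frac12h''+o(1))$ as $\tau\to0$. This is negative somewhere when $\varepsilon$ is small. Gaussian scale mixtures have log-convex $\phi$, so these measures are not covered by [3].

### 9.2 Sufficiency in General

Theorem 3 holds for all radial measures, and Theorem 2 shows that a general criterion built from the tests $(T_k)$ must use all of them. Sufficiency has been proved only in $\mathcal G(M,\tau)$, with $\tau_0$ depending on $n$ and $M$. The proof uses $4n$ derivatives of the density. It also uses the two-Gaussian term in (2) to control distant parts of the sets. The following statement is not proved here.

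**Conjecture 9.1.** *A radial probability measure on $\mathbb R^n$ has the correlation property if and only if it satisfies $(T_1),\dots,(T_{\lfloor n/2\rfloor})$.*

In $\mathbb R^3$ there is only one test. By Theorems 1 and 3, the strip condition is therefore an exact criterion there within $\mathcal G(M,\tau)$, for $\tau\le\tau_0$. By Corollary 1.1, this fails in every higher dimension.
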